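# Unbiased Neural Network Training with Every Tensor Operation Approximated

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a deep network's gradient can be estimated without bias, and with bounded second moment, when all of its matrix products are approximated by sampling. The guarantee of Adelman et al. and its successors requires an exact forward pass. Our estimator asks the same of the approximate products as theirs, and in addition uses Hölder continuous second derivatives of the activations and the loss. For a network with $L$ non-expansive layers and Lipschitz second derivatives, it reaches variance $\varepsilon^2$ per layer with $O(L+\nu L^3/\varepsilon^2)$ approximate products in expectation, where $\nu$ is the noise level of one product. There is no other dependence on the width. We prove a lower bound of $\Omega(\nu L^3/\varepsilon^2)$ that holds even for biased estimators, and we determine the optimal depth exponent for every Hölder class of second derivatives.

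## 1 Introduction

Sampling can make the matrix products in deep neural network (DNN) training cheaper. Adelman, Levy, Hakimi and Silberstein [1, Theorem 1] proved that unbiased approximations in the *backward* pass give unbiased gradients with bounded second moments, so that SGD keeps its convergence guarantees. Later work refined the sampling schemes and the variance analysis [3–6].

These results keep the forward pass exact, because an unbiased error becomes a biased one when it passes through an activation. The forward pass contains about a third of the multiplications, so no such method can reduce their number by more than a factor of about three. Simply sampling the forward pass as well can prevent convergence, and the available error bounds grow exponentially with depth even for non-expansive layers [7].

This leaves two questions. Can the conclusion of [1, Theorem 1] be obtained without any exact matrix product? If so, how many approximate products does it take?

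We answer the first by changing how the products are used. A noisy pass locates a point near the true activations. We linearize the forward and backward computations at that point, so that further sampling errors enter linearly. A randomized telescoping sum then removes the linearization error.

For the second, we show that the curvature met by a signal crossing a non-expansive network is limited by the norm that the signal loses. This leads to a cost of order $L^3$ for activations such as tanh, and we prove that no estimator does better over this smoothness class.

The paper contributes the following:

- An unbiased gradient estimator with bounded second moment that approximates every product, using any scheme admitted in [1] (Theorem 1).
- Matching upper and lower bounds, with depth exponent $2+2/(1+\alpha)$ for $\alpha$-Hölder second derivatives (Theorems 1 and 2).
- For bounded Frobenius norms, unbiased gradients in expected time linear in the width, whereas one exact forward pass takes quadratic time (Corollary 3).

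## 2 Related work

We know of no earlier unbiased gradient estimator for deep non-linear networks with an approximate forward pass and cost polynomial in depth. The closest results are the following.

**Approximate backpropagation [1, 3–6].** Oktay et al. [3] observe that sampling in every layer can make the variance exponential in depth. Liu et al. [4] and Wang et al. [5] reduce or control the sampling variance. Bakong et al. [6] give a variance recursion on computational graphs and locally optimal sketches. All use exact forward values.

**Perturbed forward passes [7].** Kong, Zhang and Yuan analyze ordinary SGD with errors in both passes, for general layers with Lipschitz second derivatives. Their gradients are biased, and they show that persistent forward noise can prevent convergence.

**Debiasing [8–12].** Randomized telescoping sums are due to McLeish and to Rhee and Glynn [8]. Blanchet and Glynn [9] apply them to functions of a mean. Syed and Wang [10] apply them recursively to nested expectations of depth $L$, at a cost exponential in $L$ and assuming moments of order $2^{L+1}$. Şen, Hu and Kuhn [11] develop multistage gradient estimators, also using moments of exponentially growing order. These two papers treat general conditional expectations. We use the network structure to work with a single telescoping sum and two moments. Daniely and Granot [12] sketch the outputs of fixed-depth networks with analytic activations without bias, in order to prove generalization bounds.

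**Other tools.** Linearizing at a preliminary estimate is the classical one-step method of statistics. We also borrow the metric median trick [13], the idea of approximating differences between nearby operands [14], and a Hölder form of Glaeser's inequality [15]. A related accounting of the norm lost across layers appears in the sample complexity bound of [16].

### 2.1 Approximation schemes

As in [1], the scheme satisfies

$$
\mathbb E[\mathtt{approx}(A^\top B)]=A^\top B,\qquad
\mathbb E\|\mathtt{approx}(A^\top B)-A^\top B\|_F^2\le C\|A\|_F^2\|B\|_F^2, \tag{1}
$$

with fresh randomness in each call. Column-row sampling (CRS) [2] and Bernoulli-CRS [1] are examples. We write $\mathtt{approx}_k$ for the average of $k$ calls.

An *estimator* is an adaptive randomized algorithm that knows the input, biases, activations and loss. It accesses the weights only through calls $\mathtt{approx}(W_l^\top z)$ and $\mathtt{approx}(W_lz)$ on vectors $z$ of its choice. It is given a number

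$$
\nu\ge C\max\{1,\|W_1\|_F^2,\dots,\|W_L\|_F^2\}.
$$

Such a product, computed by $\mathtt{approx}_k$, has variance at most $(\nu/k)\|z\|^2$. Unmarked norms are Euclidean for vectors and spectral for matrices.

## 3 Approximate Linearized Passes

Fix a training example and a depth $L\ge2$. With $a_0=x$ and coordinatewise activations, the exact passes are

$$
h_l=W_l^\top a_{l-1}+b_l\quad(l\le L),\qquad a_l=\sigma_l(h_l)\quad(l<L),
$$

$$
\delta_L=\nabla\ell(h_L),\qquad g_l=W_{l+1}\delta_{l+1},\qquad \delta_l=\sigma_l'(h_l)\odot g_l\quad(l<L).
$$

The gradients are $\nabla b_l=\delta_l$ and $\nabla W_l=a_{l-1}\delta_l^\top$.

For $\alpha\in(0,1]$ and $\gamma\ge1$, we call the network **$(\alpha,\gamma)$-regular** if:

- **(R1)** $\|W_l\|\le1$ and $\|a_{l-1}\|\le1$ for $1\le l\le L$;
- **(R2)** every $\sigma_l$ and $\ell$ is 1-Lipschitz;
- **(R3)** every $\sigma_l''$ and $\nabla^2\ell$ exists and is $\alpha$-Hölder with constant $\gamma^{1+\alpha}$.

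Conditions (R1) and (R2) are a normalization of the boundedness and Lipschitz hypotheses of [1]; see Corollary 1. They imply $\|\delta_l\|,\|g_l\|\le1$. For tanh one can take $\alpha=1$ and $\gamma=\sqrt2$. Throughout,

$$
\Lambda=\gamma L^{1/(1+\alpha)},\qquad \eta_k^2=\frac{\nu L\Lambda^2}{k},
$$

and $\lesssim$, $\gtrsim$ hide constants that depend only on $\alpha$.

**Anchors.** An anchor $c=(u_1,\dots,u_L,v_1,\dots,v_{L-1})$ is a guess for $c^*=(h,g)$ with all $\|v_l\|\le1$. We use the metric

$$
d(c,c')=\max\Big\{\Lambda\max_l\|u_l-u_l'\|,\ \max_l\|v_l-v_l'\|\Big\}
$$

and write $e(c)=d(c,c^*)$. An anchor determines $H_L=\nabla^2\ell(u_L)$ and, for $l<L$,

$$
D_l=\operatorname{diag}\sigma_l'(u_l),\qquad S_l=\operatorname{diag}\sigma_l''(u_l),\qquad H_l=S_l\operatorname{diag}(v_l).
$$

Let $\Pi$ be the projection onto the unit ball. A candidate anchor is produced by

$$
\begin{aligned}
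u_1&=\mathtt{approx}_k(W_1^\top x)+b_1,& u_{l+1}&=\mathtt{approx}_k\big(W_{l+1}^\top\Pi\sigma_l(u_l)\big)+b_{l+1},\\
v_{L-1}&=\Pi\,\mathtt{approx}_k\big(W_L\nabla\ell(u_L)\big),& v_{l-1}&=\Pi\,\mathtt{approx}_k\big(W_l(D_lv_l)\big).
\end{aligned}
$$

To obtain a **$k$-anchor**, generate seven independent candidates. Keep one that is the center of a smallest ball containing at least four of them.

**Linearized pass.** Given an anchor, set $\tilde a_0=x$ and compute

$$
\begin{aligned}
\tilde h_l&=\mathtt{approx}_k(W_l^\top\tilde a_{l-1})+b_l,&
\tilde a_l&=\sigma_l(u_l)+D_l(\tilde h_l-u_l),\\
\tilde\delta_L&=\nabla\ell(u_L)+H_L(\tilde h_L-u_L),\\
\tilde g_l&=\mathtt{approx}_k(W_{l+1}\tilde\delta_{l+1}),&
\tilde\delta_l&=D_l\tilde g_l+H_l(\tilde h_l-u_l).
\end{aligned}\tag{2}
$$

The output consists of the $2L$ blocks

$$
z=(z_1,\dots,z_{2L})=(\Lambda\tilde a_0,\dots,\Lambda\tilde a_{L-1},\tilde\delta_L,\dots,\tilde\delta_1).
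$$

We write $\bar z(c)$ for the output of (2) with exact products, and $z^*$ for the same list formed from the true $a_l,\delta_l$.

**Coupled passes.** For two anchors $c,c'$, we run (2) for both side by side. Suppose the first pass needs $Wy$ and the second needs $Wy'$. The first uses $P=\mathtt{approx}_k(Wy)$, and the second uses

$$
P'=P+\mathtt{approx}_k\big(W(y'-y)\big).
$$

Both products are unbiased, and the noise in their difference scales with $\|y'-y\|$. This does not require the scheme to be linear or continuous.

## 4 Approximating Both Passes in Non-Linear Deep Networks

Let $k_j=2^jk$, and let $\pi_j=(2^{1+\alpha/2}-1)\,2^{-(1+\alpha/2)j}$ for $j\ge1$. The estimator has four steps.

1. Draw a $k$-anchor and run (2) with $k$ calls per product, obtaining $z^{(0)}$.
2. Draw a level $j$ with probability $\pi_j$. Draw a $k_{j-1}$-anchor $c$ and a $k_j$-anchor $c'$. Run coupled passes with $\mathtt{approx}_{k_j}$, obtaining $z$ and $z'$.
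3. Set $\hat z=z^{(0)}+(z'-z)/\pi_j$.
4. Carry out steps 1–3 twice, independently. Read the blocks $\Lambda\hat a_l$ from the first result and the blocks $\hat\delta_l$ from the second. Return $\nabla\hat b_l=\hat\delta_l$ and $\nabla\hat W_l=\mathtt{approx}_k(\hat a_{l-1}\hat\delta_l^\top)$.

**Theorem 1.** *Let $\varepsilon\in(0,1]$. There is a choice of $k$, depending only on $\alpha,\gamma,\nu,L,\varepsilon$, with the following property. For every $(\alpha,\gamma)$-regular network, every scheme satisfying (1), and every layer $l$,*

$$
\mathbb E[\nabla\hat W_l]=\nabla W_l,\qquad \mathbb E[\nabla\hat b_l]=\nabla b_l,
$$

$$
\mathbb E\|\nabla\hat W_l-\nabla W_l\|_F^2+\mathbb E\|\nabla\hat b_l-\nabla b_l\|^2\le\varepsilon^2 .
$$

*The expected number of calls, for all layers together, is*

$$
\lesssim\ L+\frac{\nu\gamma^2L^{2+2/(1+\alpha)}}{\varepsilon^2}.
$$

Undoing the normalization gives the statement in the form used in [1].

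**Corollary 1.** *Consider a network with bounded parameters and inputs, whose activations and loss are $\beta$-Lipschitz and have $\alpha$-Hölder second derivatives. With all forward and backward products approximated by a scheme satisfying (1), one can compute unbiased gradients with bounded second moments, using a bounded expected number of calls.*

If the layers can expand by a factor $\rho>1$, the normalization puts a factor $\rho^L$ into $\gamma$. Our claim of polynomial cost in depth is for non-expansive layers.

For convergence, we enforce bounded weights by projection. Let $\Theta$ be a closed convex parameter set on which the network is regular for every example, with common $\alpha,\gamma,\nu$. Suppose the expected loss $F$ has an $M$-Lipschitz gradient on $\Theta$. Stationarity is measured by $G(\theta)=2M\big(\theta-\Pi_\Theta(\theta-\nabla F(\theta)/(2M))\big)$.

**Corollary 2.** *Run projected SGD with step $1/(2M)$ and minibatches of $B$ independent examples, applying Theorem 1 with $\varepsilon=1$ to each example. Then*

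$$
\frac1T\sum_{t<T}\mathbb E\|G(\theta_t)\|^2\le\frac{8M\,(F(\theta_0)-\inf_\Theta F)}{T}+\frac{18L}{B}.
$$

With exact backpropagation, the same proof gives 12 in place of 18. In particular, the expected number of calls per example does not depend on the target accuracy.

**Corollary 3.** *Suppose a regular network has all dimensions at most $n$ and $\|W_l\|_F^2\le\nu$, where $\nu\ge1$. Suppose $\sigma_l,\sigma_l',\sigma_l''$ cost $O(1)$ operations, and gradients and Hessian-vector products of $\ell$ cost $O(n)$. Then estimates as in Theorem 1, with weight gradients in factored form, can be computed in $\lesssim n\nu\gamma^2L^{2+2/(1+\alpha)}/\varepsilon^2$ expected operations, without preprocessing the weights.*

An exact dense forward pass at width $n$ takes order $Ln^2$ operations. For fixed depth and norms, the saving per gradient therefore grows without bound with the width.

## 5 Lower Bounds

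Our lower bounds use the *Gaussian scheme*

$$
\mathtt{approx}(A^\top B)=A^\top B+\sqrt C\,\min\{\|A\|_F,\tfrac12\}\,\|B\|_F\,\Gamma,
$$

where $\Gamma$ has i.i.d. centered Gaussian entries and $\mathbb E\|\Gamma\|_F^2=1$. It satisfies (1).

**Theorem 2.** *For each $\alpha\in(0,1]$ there is $\varepsilon_\alpha>0$ such that the following holds for all $\gamma\ge1$, $\nu>0$, $L\ge2$ and $0<\varepsilon\le\varepsilon_\alpha$. Fix a layer $l\le L/2$ and use the Gaussian scheme with $C=\nu$. Suppose an estimator of $\nabla b_l$, biased or not, has mean squared error at most $\varepsilon^2$ on all $(\alpha,\gamma)$-regular networks of width one. Then on one of them its expected number of calls is*

$$
\gtrsim\ \frac{\nu\gamma^2L^{2+2/(1+\alpha)}}{\varepsilon^2}.
$$

*The same holds for estimators of $\nabla W_1$.*

Apart from the additive $L$, which is dominated whenever $\nu\ge1$, Theorem 1 is thus optimal in $L$, $\nu$, $\gamma$ and $\varepsilon$ simultaneously. Unbiasedness costs only a constant factor. The same method settles the backward-only setting.

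**Proposition 1.** *Assume only (R1) and (R2), and give the estimator the exact forward values. Then $O(L+\nu L^2/\varepsilon^2)$ calls suffice for the mean and variance guarantees of Theorem 1. For $\varepsilon\le1/16$, $\Omega(\nu L^2/\varepsilon^2)$ calls are necessary in the worst case.*

Giving up the exact forward pass therefore multiplies the leading term by $\Theta(\Lambda^2)$.

Finally, some assumption like (R3) is unavoidable. The following is a sequential version of a classical obstruction to unbiased estimation [17].

**Proposition 2.** *Let $\sigma$ be Lipschitz, and let $\phi$ be the function that backpropagation uses as $\sigma'$. Fix $t\in\mathbb R$. Consider the scalar network with $L=2$, $x=W_2=1$, $b_1=t-1$, $b_2=0$ and $\ell(h)=h$, under the Gaussian scheme. Suppose that, for $W_1$ in a neighborhood of 1, some estimator of $\nabla b_1$ is unbiased, with bounded second moment and a bounded expected number of calls. Then $\phi$ is differentiable at $t$.*

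Hence Corollary 1 is false for ReLU. Theorem 1 does apply to a ReLU network whose hidden pre-activations stay a known distance from zero, since smoothing the kink within that distance changes neither pass.

## 6 Conclusion

Unbiased training with sampled products does not need an exact forward pass. For regular networks, the worst-case number of products is of order $\nu\gamma^2L^{2+2/(1+\alpha)}/\varepsilon^2$, up to an additive $L$.

Our results are theoretical. The constants are large, and Corollary 3 saves work only when the Frobenius norms and depth are small relative to the width. The lower bound concerns the class of schemes (1), so an algorithm tailored to CRS might do better. Whether it can, and whether a variant of the estimator gives wall-clock gains, remain open.

# Appendices

## A Properties of Linearized Passes

In this appendix the network is $(\alpha,\gamma)$-regular. We often use $\gamma\le\Lambda$ and $(\gamma/\Lambda)^{1+\alpha}=1/L$. For an anchor $c$, define

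$$
J_{l,l}=I,\qquad J_{m+1,l}=W_{m+1}^\top D_mJ_{m,l},\qquad
M_{l,r}=\sum_{m=\max(l,r)}^L J_{m,l}^\top H_mJ_{m,r}.
$$

Then $\|J_{m,l}\|\le1$. Primed matrices belong to a second anchor $c'$.

**Lemma 1 (total curvature).** *We have $|\sigma_l''|\le2\gamma$ and $\|\nabla^2\ell\|\le2\gamma$. For every anchor and unit vector $w$,*

$$
\sum_{m=l}^{L-1}\|S_mJ_{m,l}w\|\le2\Lambda,\qquad \sum_{m=l}^{L}\|H_mJ_{m,l}w\|\le4\Lambda, \tag{3}
$$

$$
\sum_{l=1}^{m-1}\|S_lW_{l+1}J_{m,l+1}^\top w\|\le2\Lambda. \tag{4}
$$

*Proof.* Write $\sigma=\sigma_l$ and $\chi=\alpha/(1+\alpha)\le1/2$. Expand $\sigma'(t\pm s)$, choosing the sign so that the constant and linear terms agree in sign. Since $|\sigma'|\le1$,

$$
|\sigma'(t)|+s|\sigma''(t)|\le1+(\gamma s)^{1+\alpha}\qquad(s>0).
$$

Take $(\gamma s)^{1+\alpha}=1-|\sigma'(t)|$, or let $s\to0$ if the right side vanishes. This gives

$$
|\sigma''(t)|\le2\gamma(1-|\sigma'(t)|)^\chi\le2\gamma(1-\sigma'(t)^2)^\chi .
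$$

The same argument, applied to $s\mapsto\langle w',\nabla\ell(u+sw)\rangle$ for unit $w,w'$, gives $\|\nabla^2\ell\|\le2\gamma$.

For $\|p\|\le1$, Hölder's inequality yields

$$
\|S_mp\|^2\le4\gamma^2\sum_i\big(1-(D_m)_{ii}^2\big)^{2\chi}p_i^2\le4\gamma^2\big(\|p\|^2-\|D_mp\|^2\big)^{2\chi}.
$$

Let $p_m=J_{m,l}w$. Since $\|p_{m+1}\|\le\|D_mp_m\|$, the nonnegative numbers $\|p_m\|^2-\|D_mp_m\|^2$ sum to at most 1. By concavity,

$$
\sum_m\|S_mp_m\|\le2\gamma L^{1-\chi}=2\Lambda.
$$

The second bound in (3) follows from $\|v_m\|\le1$ and $\|H_L\|\le2\Lambda$. For (4), the vectors $q_l=W_{l+1}J_{m,l+1}^\top w$ satisfy $q_{l-1}=W_lD_lq_l$, so the same argument applies with decreasing $l$. ∎

**Lemma 2 (changing the anchor).** *Let $\bar d=\min\{1,d(c,c')\}$. Then*

$$
\|J'_{m,l}-J_{m,l}\|\le3\bar d,\qquad \|D_m'J'_{m,l}-D_mJ_{m,l}\|\le5\bar d,
$$

$$
\|M_{l,r}\|\le4\Lambda,\qquad\|M'_{l,r}-M_{l,r}\|\le27\Lambda\bar d^{\,\alpha}.
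$$

*The first bound also holds with $\Lambda\max_l\|u_l-u_l'\|$ in place of $\bar d$.*

*Proof.* The bound on $\|M_{l,r}\|$ follows from (3). If $d=d(c,c')>1$, the other displayed bounds follow from the triangle inequality. So assume $d\le1$. We have

$$
J'_{m,l}-J_{m,l}=\sum_{i=l}^{m-1}J'_{m,i+1}W_{i+1}^\top(D_i'-D_i)J_{i,l}.
$$

Taylor's formula in each coordinate gives

$$
\|(D_i'-D_i)p\|\le\frac d\Lambda\|S_ip\|+\frac{d^{1+\alpha}}L\|p\|.
$$

By (3), $\|J'_{m,l}-J_{m,l}\|\le2d+d^{1+\alpha}\le3d$. As $J$ does not depend on $v$, taking $v'=v$ gives the last assertion of the lemma. The second bound follows from $\|D_m'-D_m\|\le2\gamma d/\Lambda\le2d$.

For unit vectors $w_1,w_2$, put $p_m=J_{m,l}w_1$ and $q_m=J_{m,r}w_2$, and define $p_m',q_m'$ likewise. Then

$$
w_1^\top(M'_{l,r}-M_{l,r})w_2=\sum_m\Big[(p_m'-p_m)^\top H_m'q_m'+p_m^\top(H_m'-H_m)q_m'+p_m^\top H_m(q_m'-q_m)\Big].
$$

By (3), the first and third terms each contribute at most $12\Lambda d$. For $m<L$, write

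$$
H_m'-H_m=(S_m'-S_m)\operatorname{diag}(v_m')+S_m\operatorname{diag}(v_m'-v_m).
$$

Both $\|S_m'-S_m\|$ and $\|H_L'-H_L\|$ are at most $\gamma^{1+\alpha}(d/\Lambda)^\alpha=\Lambda d^\alpha/L$. By (3) again, the middle term contributes at most $\Lambda d^\alpha+2\Lambda d$. The total is at most $27\Lambda d^\alpha$. ∎

**Lemma 3 (linearization error).** *For every anchor, with $e=e(c)$,*

$$
\max_i\|\bar z_i(c)-z_i^*\|\le11\,(e^{1+\alpha}+e^3).
$$

*Proof.* Bars denote the values in (2) with exact products. Let $y_l=h_l-u_l$, so that $\|y_l\|\le e/\Lambda$. By Taylor's formula,

$$
a_l=\sigma_l(u_l)+D_ly_l+\rho_l,\qquad
\big\|\rho_l-\tfrac12S_l(y_l\odot y_l)\big\|\le\frac{e^{2+\alpha}}{L\Lambda},\qquad
\|\rho_l\|\le\frac{e^2}{\Lambda}.
$$

Subtracting the two forward recursions gives $a_l-\bar a_l=D_l(h_l-\bar h_l)+\rho_l$, and hence

$$
h_m-\bar h_m=\sum_{l<m}J_{m,l+1}W_{l+1}^\top\rho_l .
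$$

Take the inner product with a unit vector and apply (4). This gives

$$
\Lambda\|h_m-\bar h_m\|\le e^2+e^{2+\alpha},\qquad \Lambda\|a_m-\bar a_m\|\le2e^2+e^{2+\alpha}.
$$

In the backward pass, Taylor's formula and $\|g_l\|\le1$ give

$$
\delta_L=\nabla\ell(u_L)+H_Ly_L+\tau_L,\qquad
\delta_l=D_lg_l+H_ly_l+S_l\big(y_l\odot(g_l-v_l)\big)+\tau_l,
$$

with all $\|\tau_l\|\le e^{1+\alpha}/L$. Therefore

$$
\delta_l-\bar\delta_l=\sum_{m=l}^LJ_{m,l}^\top\big(H_m(h_m-\bar h_m)+\tau_m\big)+\sum_{m=l}^{L-1}J_{m,l}^\top S_m\big(y_m\odot(g_m-v_m)\big).
$$

Taking the inner product with a unit vector and applying (3) bounds the norm by $4(e^2+e^{2+\alpha})+e^{1+\alpha}+2e^2$. All exponents lie between $1+\alpha$ and 3, which proves the lemma. ∎

**Lemma 4 (anchor accuracy).** *A $k$-anchor uses at most $14Lk$ calls and satisfies $\mathbb E\,e(c)^p\lesssim\eta_k^p$ for $0<p\le6$.*

*Proof.* Write $\eta=\eta_k$ and consider one candidate. It uses $2L-1$ products, each with an operand in the unit ball. Since $\Pi a_l=a_l$ and $\Pi$ is non-expansive,

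$$
\mathbb E\big[\|u_l-h_l\|^2\mid\text{past}\big]\le\|u_{l-1}-h_{l-1}\|^2+\nu/k,
$$

where the error at index 0 is zero. Thus $\|u_l-h_l\|^2+(L-l)\nu/k$ is a nonnegative supermartingale starting at $L\nu/k=\eta^2/\Lambda^2$. By the maximal inequality, $e_u=\Lambda\max_l\|u_l-h_l\|$ satisfies $\mathbb P(e_u>t\eta)\le t^{-2}$.

Condition on $u$ and let $g_l^u=W_{l+1}J_{L,l+1}^\top\nabla\ell(u_L)$. These vectors lie in the unit ball and obey the noiseless recursion for $v$. The same argument gives $\mathbb P(\max_l\|v_l-g_l^u\|>t\eta)\le t^{-2}$. By Lemmas 1 and 2,

$$
\|g_l^u-g_l\|\le3e_u+2\gamma e_u/\Lambda\le5e_u.
$$

So each candidate satisfies $\mathbb P(e>6t\eta)\le2t^{-2}$.

Suppose four candidates lie within distance $r$ of $c^*$. Then the selected ball has radius at most $2r$. It contains four of the seven candidates, hence one that is within $r$ of $c^*$, so its center is within $3r$ of $c^*$. Consequently

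$$
\mathbb P\big(e(c)>18t\eta\big)\le\binom74(2t^{-2})^4=560\,t^{-8}.
$$

Integrating this tail proves the moment bounds. ∎

**Lemma 5 (sampling error).** *Fix anchors $c,c'$, and suppose $\eta=\eta_k\le1/8$. The outputs of coupled passes satisfy $\mathbb Ez=\bar z(c)$ and $\mathbb Ez'=\bar z(c')$. With $e_+=e(c)+e(c')$, every block satisfies*

$$
\mathbb E\|z_i-\bar z_i(c)\|^2\lesssim\eta^2\big(1+e(c)^6\big), \tag{5}
$$

$$
\mathbb E\|z_i'-z_i\|^2\lesssim e_+^{2+2\alpha}+e_+^6+\eta^2e_+^{2\alpha}. \tag{6}
$$

*Proof.* In the first pass, let $\xi_l$ and $\zeta_l$ be the errors of the products defining $\tilde h_l$ and $\tilde g_l$. Since (2) is affine,

$$
\tilde h_m-\bar h_m=\sum_{r\le m}J_{m,r}\xi_r,\qquad
\tilde\delta_l-\bar\delta_l=\sum_{r=1}^LM_{l,r}\xi_r+\sum_{m=l}^{L-1}(D_mJ_{m,l})^\top\zeta_m,
$$

and $\tilde a_m-\bar a_m=D_m(\tilde h_m-\bar h_m)$. List the errors in order of computation as

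$$
(\omega_1,\dots,\omega_{2L-1})=(\Lambda\xi_1,\dots,\Lambda\xi_L,\zeta_{L-1},\dots,\zeta_1).
$$

Given the past, $\omega_r$ has mean zero and second moment at most $(\nu/k)\|z_r\|^2$. Moreover,

$$
z_i=\bar z_i(c)+\sum_{r<i}T_{ir}\omega_r,
$$

where each $T_{ir}$ is a deterministic matrix of the form $DJ$, $(DJ)^\top$ or $M/\Lambda$. Lemma 2 gives $\|T_{ir}\|\le4$ and $\|T_{ir}'-T_{ir}\|\le27\bar d^{\,\alpha}$.

The errors in the second pass are $\omega_r+\omega_r'$. Here $\omega_r'$ has conditional mean zero and conditional second moment at most $(\nu/k)\|z_r'-z_r\|^2$. All second moments are finite, by induction on $r$. The sequence $\omega_1,\omega_1',\omega_2,\omega_2',\dots$ consists of martingale differences. This proves the claims about the means and makes all cross terms below vanish.

Let $Z=\max_i\mathbb E\|z_i\|^2$. Since $L\nu/k=\eta^2/\Lambda^2\le1/64$,

$$
\mathbb E\|z_i-\bar z_i(c)\|^2\le32\,\frac{\eta^2}{\Lambda^2}Z\le\frac Z2 .
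$$

By Lemma 3 and $\|z_i^*\|\le\Lambda$, it follows that

$$
Z\le2\max_i\|\bar z_i(c)\|^2\lesssim\Lambda^2\big(1+e(c)^6\big).
$$

This proves (5).

Next,

$$
z_i'-z_i=\bar z_i(c')-\bar z_i(c)+\sum_{r<i}(T_{ir}'-T_{ir})\omega_r+\sum_{r<i}T_{ir}'\omega_r'.
$$

Thus $Y=\max_i\mathbb E\|z_i'-z_i\|^2$ satisfies

$$
Y\le\max_i\|\bar z_i(c')-\bar z_i(c)\|^2+2\cdot27^2\,\bar d^{\,2\alpha}\frac{\eta^2}{\Lambda^2}Z+\frac Y2 .
$$

Now (6) follows from Lemma 3, the bound on $Z$, and $\bar d^{\,2\alpha}(1+e(c)^6)\le e_+^{2\alpha}+e_+^6$. ∎

## B Proofs

### B.1 Proofs for Section 4 – Approximating Both Passes

**Proof of Theorem 1.** Take $k$ large enough that $\eta=\eta_k\le1/8$. Let $\mu_j=\mathbb E\bar z(c)$ for a $k_j$-anchor $c$. Since $\eta_{k_j}=2^{-j/2}\eta$, Lemmas 3 and 4 give $\mu_j\to z^*$. Together with Lemma 5, they also give

$$
\mathbb Ez^{(0)}=\mu_0,\qquad \mathbb E\|z_i^{(0)}-z_i^*\|^2\lesssim\eta^2 .
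$$

Let $\Delta^{(j)}$ be the difference $z'-z$ in step 2 at level $j$. Averaging Lemma 5 over the anchors and using Lemma 4,

$$
\mathbb E\Delta^{(j)}=\mu_j-\mu_{j-1},\qquad
\mathbb E\|\Delta_i^{(j)}\|^2\lesssim\eta^{2+2\alpha}\,2^{-(1+\alpha)j}.
$$

Each block of the correction in step 3 therefore has second moment

$$
\sum_{j\ge1}\frac{\mathbb E\|\Delta_i^{(j)}\|^2}{\pi_j}\lesssim\eta^{2+2\alpha}\sum_{j\ge1}2^{-\alpha j/2}\lesssim\eta^2 .
$$

In particular, the correction is integrable, and its mean is $\sum_{j\ge1}(\mu_j-\mu_{j-1})=z^*-\mu_0$. Hence

$$
\mathbb E\hat z=z^*,\qquad \mathbb E\|\hat z_i-z_i^*\|^2\lesssim\eta^2.
$$

As $\Lambda\ge1$, both $\hat a_{l-1}$ and $\hat\delta_l$ are unbiased, with variance $\lesssim\eta^2$ and second moment $\lesssim1$. They are independent, so their outer product is unbiased for $\nabla W_l$. Its error is

$$
(\hat a_{l-1}-a_{l-1})\hat\delta_l^\top+a_{l-1}(\hat\delta_l-\delta_l)^\top,
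$$

whose expected squared Frobenius norm is $\lesssim\eta^2$. The final use of $\mathtt{approx}_k$ preserves the mean and adds variance $\lesssim C/k\le\eta^2$.

Choose $k=\lceil K\nu L\Lambda^2/\varepsilon^2\rceil$, with $K\ge64$ sufficiently large in terms of $\alpha$. Then the stated variance bound holds. Step 1 and the outer products use $O(Lk)$ calls, and step 2 at level $j$ uses $O(Lk2^j)$. Since $\sum_j\pi_j2^j\lesssim1$, the expected total is

$$
\lesssim Lk\lesssim L+\nu L^2\Lambda^2/\varepsilon^2 .\qquad∎
$$

**Proof of Corollary 1.** Bounded parameters and inputs give a bound $\|a_l\|\le R$ for all $l$. Let $\rho\ge1$ bound every $\beta\|W_l\|$, and let $K$ bound the Hölder constants. Put $s_l=R\rho^l/\beta$ and define

$$
x^\circ=\frac xR,\qquad W_l^\circ=\frac{\beta W_l}{\rho},\qquad b_l^\circ=\frac{b_l}{s_l},\qquad
\sigma_l^\circ(t)=\frac{\sigma_l(s_lt)}{\beta s_l},\qquad \ell^\circ(u)=\frac{\ell(s_Lu)}{\beta s_L}.
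$$

By induction, $h_l^\circ=h_l/s_l$ and $a_l^\circ=a_l/(\beta s_l)$. The new network is regular with

$$
\gamma=\max\{1,(K/\beta)^{1/(1+\alpha)}s_L\}.
$$

Its products and its gradients are known scalar multiples of the original ones, so Theorem 1 applies. ∎

**Proof of Corollary 2.** We follow the standard argument of [18]. An exact per-example gradient has squared norm at most $2L$, so its estimate has second moment at most $3L$. The error $\zeta_t$ of the minibatch gradient thus satisfies $\mathbb E\|\zeta_t\|^2\le3L/B$.

Put $s=1/(2M)$ and $\tilde G_t=(\theta_t-\theta_{t+1})/s$. The optimality condition for the projection gives $\langle\nabla F(\theta_t)+\zeta_t,\tilde G_t\rangle\ge\|\tilde G_t\|^2$. By smoothness,

$$
F(\theta_{t+1})-F(\theta_t)\le-\tfrac{3s}4\|\tilde G_t\|^2+s\langle\zeta_t,\tilde G_t\rangle\le-\tfrac s2\|\tilde G_t\|^2+s\|\zeta_t\|^2 .
$$

The projection is non-expansive, so $\|G(\theta_t)\|^2\le2\|\tilde G_t\|^2+2\|\zeta_t\|^2$. Sum over $t$ and take expectations. ∎

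**Proof of Corollary 3.** Use CRS with one sample. To approximate $W^\top z$ for $z\ne0$, choose $i$ with probability $z_i^2/\|z\|^2$ and return $\|z\|^2/z_i$ times row $i$ of $W$. This costs $O(n)$, is unbiased, and has second moment at most $\|z\|^2\|W\|_F^2$. Thus $C=1$. Products $Wz$ are treated in the same way using columns.

All other operations cost $O(n)$ per call. Return the pairs $(\hat a_{l-1},\hat\delta_l)$ in place of their outer products. ∎

### B.2 Proofs for Section 5 – Lower Bounds

We first record a testing bound. Consider two scalar networks that differ only in their weights. These all equal 1 in the first network and all equal $1-s$ in the second, where $0<s\le1/2$.

Under the Gaussian scheme with $C=\nu$, a call with a nonzero operand is equivalent to one observation of the common weight with $\mathcal N(0,\nu/4)$ noise. Let $N$ be the expected number of calls on the first network. By the chain rule for relative entropy, the divergence between the two laws of the estimator's transcript is at most $2s^2N/\nu$.

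Suppose the two target values differ by at least $4\varepsilon$, and the mean squared error is at most $\varepsilon^2$ on both networks. Thresholding the output at the midpoint then errs with probability at most $1/4$ in each case. So the total variation distance is at least $1/2$, and by Pinsker's inequality the divergence is at least $1/2$. Hence

$$
N\ge\frac{\nu}{4s^2}. \tag{7}
$$

**Proof of Theorem 2.** The derivative of $t\mapsto\exp(-|t|^{1+\alpha})$ is $\alpha$-Hölder on $\mathbb R$. Indeed, it is bounded, it is Lipschitz away from zero, and near zero it is a Lipschitz function times $\operatorname{sgn}(t)|t|^\alpha$. Let $K^{1+\alpha}$ be a Hölder constant, with $K=K(\alpha)\ge1$. Put $t_0=K/\Lambda$ and

$$
\sigma(t)=\frac12+\int_{-t_0}^t\exp\Big(-\frac{|y/t_0|^{1+\alpha}}{L}\Big)\,dy .
$$

Then $\sigma'(t)=\exp(-|\gamma t/K|^{1+\alpha})$, so $\sigma$ satisfies (R2) and (R3).

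Take $x=1/2$, $\ell(h)=h$, all biases $-t_0-1/2$, and all weights $1-s$, where $0\le s\le1/(L\Lambda)$. Put $y_m=-t_0-h_m$ and $r_m=1/2-a_m$. Then $r_0=0$ and

$$
y_m=\frac s2+(1-s)r_{m-1},\qquad r_m=\int_0^{y_m}\sigma'(t_0+y)\,dy .
$$

By induction,

$$
0\le r_m\le y_m\le ms/2\le\min\{1,t_0\}/2.
$$

So $a_m\in[0,1/2]$, and the network is regular.

On the range of integration, $\sigma'\ge e^{-3/L}$. Also $(1-s)^L\ge(1-1/L)^L\ge1/4$. Unrolling the recursion gives

$$
y_m\ge\frac{ms}2\big((1-s)e^{-3/L}\big)^L\ge\frac{ms}{8e^3}.
$$

Write $\delta_l(s)$ for the bias gradient of this network. For $l\le L/2$ we have $\sum_{m=l}^{L-1}m\ge L^2/4$, and therefore

$$
\begin{aligned}
\delta_l(s)&=(1-s)^{L-l}\exp\Big(-\frac1L\sum_{m=l}^{L-1}(1+y_m/t_0)^{1+\alpha}\Big)\\
&\le\delta_l(0)\exp\Big(-\frac1{Lt_0}\sum_{m=l}^{L-1}y_m\Big)\le\delta_l(0)\,e^{-\kappa sL\Lambda},
\end{aligned}
$$

where $\kappa=1/(32e^3K)$. Since $\delta_l(0)\ge1/e$ and $\kappa sL\Lambda\le1$,

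$$
\delta_l(0)-\delta_l(s)\ge\kappa sL\Lambda/6 .
$$

For $\varepsilon\le\kappa/24$, the choice $s=24\varepsilon/(\kappa L\Lambda)$ is admissible and gives a gap of at least $4\varepsilon$. By (7), $N\gtrsim\nu L^2\Lambda^2/\varepsilon^2$.

Finally, $\nabla W_1=\delta_1/2$, so the claim for $\nabla W_1$ follows by replacing $\varepsilon$ with $2\varepsilon$. We may take $\varepsilon_\alpha=\kappa/48$. ∎

**Proof of Proposition 1.** For the upper bound, run the backward pass of [1] with $\mathtt{approx}_k$. It is unbiased. As in [6], the variances $V_l$ of the estimates of $\delta_l$ obey

$$
V_L=0,\qquad V_l\le V_{l+1}+(\nu/k)(1+V_{l+1}).
$$

Including the outer products, all variances are at most $(1+\nu/k)^L-1$. So $k=O(1+\nu L/\varepsilon^2)$ suffices.

For the lower bound, take scalar identity activations and loss, zero input and biases, and all weights $1-s$ with $s\le1/L$. All forward values vanish and reveal nothing about $s$. For $l\le L/2$,

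$$
\delta_l(0)-\delta_l(s)=1-(1-s)^{L-l}\ge1-e^{-sL/2}\ge sL/4 .
$$

Apply (7) with $s=16\varepsilon/L$. ∎

**Proof of Proposition 2.** Write $W_1=1+s\sqrt C/2$, with $|s|$ small. The informative calls are equivalent to i.i.d. observations $X_i\sim\mathcal N(s,1)$. Let $\tau$ be their number and let $T$ be the output. By assumption, $\mathbb E_sT^2\le V$ and $\mathbb E_s\tau\le N$ for some constants $V,N$, and

$$
f(s):=\mathbb E_sT=\phi(t+s\sqrt C/2).
$$

Put $S=\sum_{i\le\tau}X_i$. By Wald's identities, $\mathbb E_0S=0$ and $\mathbb E_0S^2\le N$. The likelihood ratio of the stopped experiment is $Z_s=\exp(sS-s^2\tau/2)$. Using $1-y\le-\log y$,

$$
\mathbb E_0(\sqrt{Z_s}-1)^2=2\,\mathbb E_0(1-\sqrt{Z_s})\le-\mathbb E_0\log Z_s\le s^2N/2 . \tag{8}
$$

Fix $K>0$. Let $A_s=\{s^2\tau\le K\}$ and $U_s=\mathbf 1_{A_s}(Z_s-1)/s$. Then $U_s\to S$ almost surely as $s\to0$. We show that the convergence also holds in $L^2(\mathbb P_0)$.

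Take $B\ge2e^K$. On $\{Z_s\le B\}$, the inequality $|Z_s-1|\le B|\log Z_s|$ gives

$$
|U_s|\le B\big(|S|+\sqrt{K\tau}/2\big).
$$

This bound is square integrable and does not depend on $s$. On $A_s\cap\{Z_s>B\}$, we have $Z_{3s}=Z_s^3e^{-3s^2\tau}\ge8$, and so

$$
(\sqrt{Z_{3s}}-1)^2\ge Z_{3s}/4\ge Be^{-3K}Z_s^2/4 .
$$

By (8), $\mathbb E_0[U_s^2;Z_s>B]\le18e^{3K}N/B$. As $B$ can be arbitrarily large, the family $U_s^2$ is uniformly integrable. Hence $U_s\to S$ in $L^2(\mathbb P_0)$.

Finally,

$$
\frac{f(s)-f(0)}s=\mathbb E_0[TU_s]+\frac{\mathbb E_s[T;A_s^c]-\mathbb E_0[T;A_s^c]}s .
$$

The first term tends to $\mathbb E_0[TS]$. By the Cauchy–Schwarz and Markov inequalities, the second is at most $2\sqrt{VN/K}$ in absolute value. Letting $s\to0$ and then $K\to\infty$ shows that $f'(0)=\mathbb E_0[TS]$ exists. Thus $\phi$ is differentiable at $t$. ∎
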